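# Altruism can prevent observational learning: a critical discount factor for unbounded signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents make binary decisions in sequence. Each has a private signal with unbounded likelihood ratios and sees the decisions of a fixed set of predecessors. Myopic agents are known to learn the state on every network with expanding observations. We ask whether this survives when agents are forward looking, that is, when each maximizes the accuracy of herself and her successors, discounted by a factor $\delta$.

It does not. With Gaussian signals there is a network with expanding observations, in which everyone sees at most two of the last three decisions, on which no equilibrium learns, for any $\delta\in(0,1)$.

When the log-likelihood ratio has a log-concave density, we find the exact threshold $\delta^*$, an explicit function of the signal tails. Every monotone equilibrium on every network with expanding observations learns if and only if $\delta\le\delta^*$. Above $\delta^*$, some such network has no learning equilibrium of any kind. For $\delta\le\delta^*/2$, all equilibria on all such networks learn.

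We also disprove, for every $\delta\in(0,1)$, Drakopoulos's conjecture that monotone equilibria on the tandem learn. The counterexample uses signals that are close to binary. On the other hand, if everyone sees her immediate predecessor, a learning equilibrium exists for every $\delta$ and all unbounded signals.

## 1 Introduction

### 1.1 Problem motivation

The main positive result on observational learning concerns signals of unbounded strength. If late agents do not rely only on a fixed finite group of predecessors, their decisions are correct with probability tending to one [1, 14]. The reason is that an agent can always copy a neighbor, and departs from her only when this improves accuracy. Errors therefore shrink along every chain of observations.

This argument needs agents who care only about their own decisions. A reviewer or an adviser may also care about the people who will read her opinion. One expects such concern to help, since herding is usually blamed on agents who ignore the value of their information to others.

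Drakopoulos [6] studied forward looking agents who see their last $K$ predecessors. With bounded signals they never learn (see also [7]). For unbounded symmetric signals and $K=1$, he found one equilibrium that learns and, for $\delta>1/2$, one that does not. In the second, some agents deliberately announce the state they consider less likely. He conjectured that all monotone equilibria learn [6, Conjecture 1].

We show that concern for others can itself destroy learning, in every equilibrium. Consider a chain of leaders, each of whom sees only the previous leader, and an audience that sees the last two. When a leader dissents, her audience notices the disagreement and checks it against its own information. A correct dissent is thus followed more often than an incorrect one, and an altruistic leader dissents on slightly weaker evidence than a selfish one would. The next leader inherits the dissent without the check.

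If the signal has thin tails, almost every dissent rests on evidence just above the leader's threshold. An arbitrarily small shift in that threshold then makes the average dissent harmful once errors are small. The chain stops improving.

### 1.2 Contributions

Signals have Unbounded Likelihood Ratios throughout. Our results fall in two groups.

(i) The first concerns general networks with expanding observations. We attach to each signal structure two numbers $\underline\delta\le\overline\delta$, which measure how far a strong signal typically overshoots a threshold.

- All monotone equilibria learn if $\delta\le\underline\delta$, and all equilibria learn if $\delta\le\underline\delta/2$ (Theorem 2).
- If $\delta>\overline\delta$, there is a network on which no equilibrium learns (Theorem 3). On that network even the profile that maximizes discounted social welfare fails to learn.
- For log-concave signal structures the two numbers coincide, which gives an exact threshold for monotone equilibria (Theorem 1). It equals $1/2$ for uniformly distributed private beliefs and $0$ for Gaussian signals.

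(ii) The second concerns networks in which each agent sees her immediate predecessor.

- For every $\delta\in(0,1)$ there is a signal structure for which the tandem has a monotone equilibrium that does not learn (Theorem 4).
- For every $\delta$ and every signal structure, the welfare-maximizing equilibrium learns (Theorem 5).

### 1.3 Related literature

#### 1.3.1 Statistics/engineering literature

Cover [5] designed rules that learn on the tandem with unbounded signals. Papastavrou and Athans [11] showed that myopic rules suffice. Our description of best responses is the standard person-by-person optimality condition of decentralized detection [16]. Comparing the flows between two decisions under the two hypotheses, as we do in Section 5, goes back to Hellman and Cover [9]. Seo et al. [13] show that advisers with distorted priors can improve the last decision in a finite cascade.

#### 1.3.2 Economics literature

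Learning by myopic agents is due to Smith and Sørensen [14] for the complete network and to Acemoglu et al. [1] for general networks. The proof in [1] uses an improvement principle that also appears in Banerjee and Fudenberg [3]. Section 4 adapts that principle to forward looking agents.

Smith, Sørensen and Tian [15] study discounted welfare when the whole history is observed. They show that efficient behavior is contrarian and that unbounded signals still lead to learning. The incentive to dissent in our construction is of the same kind, but with partial observation it has the opposite long-run effect.

The closest mechanism is in Lobel and Sadler [10], where exogenous differences in preferences break the improvement principle on sparse networks. Learning can also be fragile to misspecified beliefs [2, 8], and signal tails govern its efficiency [12]. Our agents have correct beliefs and agree about the right decision in each state, and their thresholds are determined in equilibrium. Recent work of Chen [4] and Sugano [17] on deterministic networks concerns myopic agents with bounded signals.

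### 1.4 Organization

Section 2 gives the model and the main theorem, and Section 3 describes best responses. Sections 4 and 5 prove the two sides of the threshold. Section 6 treats agents who see their immediate predecessor. Section 7 concludes.

## 2 The model

### 2.1 Formulation

The state $\theta\in\{0,1\}$ is uniformly distributed, and $\mathbb P^\theta$ denotes probability conditional on it. Given $\theta$, the private signals $s_1,s_2,\dots$ are independent with law $\mathbb F_\theta$. The two laws are mutually absolutely continuous, and we write $\lambda=d\mathbb F_1/d\mathbb F_0$. We always assume **Unbounded Likelihood Ratios**: $\lambda$ has essential infimum $0$ and essential supremum $\infty$.

A **network** is a commonly known sequence of sets $D_n\subseteq\{1,\dots,n-1\}$. It has **expanding observations** if $\max D_n\to\infty$, where $\max\emptyset=0$. The **tandem** is the network with $D_n=\{n-1\}$ for $n\ge2$.

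Agent $n$ sees $s_n$ and her **view** $v=(x_k)_{k\in D_n}$, and chooses $x_n\in\{0,1\}$. Her strategy $\sigma_n(v,s)$ is the probability of choosing $1$. As in [6], her payoff is
$$(1-\delta)\sum_{k\ge n}\delta^{k-n}\,\mathbf 1\{x_k=\theta\},\qquad \delta\in(0,1).$$

**Definition 1.** A profile is an **equilibrium** if each strategy maximizes its agent's expected payoff, given the other strategies. It is **monotone** if every $\sigma_n(v,s)$ is nondecreasing in each coordinate of $v$. It **learns** if $\mathbb P(x_n=\theta)\to1$.

This is the equilibrium notion of [6], with mixed strategies allowed. On the tandem, monotone equilibria have the two-threshold form of [6, Definition 9], up to tie-breaking; this follows from Lemma 2 below.

The **odds** of an event $E$ are $\mathbb P^1(E)/\mathbb P^0(E)$. An event determined by finitely many decisions has positive probability in both states or in neither. We write
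$$\alpha_n=\mathbb P^1(x_n=0),\qquad \beta_n=\mathbb P^0(x_n=1),\qquad e_n=\alpha_n+\beta_n .$$
Learning means that $e_n\to0$.

### 2.2 Overshoot and the critical discount factor

**Definition 2.** For $\tau>0$, the **overshoot ratios** are
$$O_1(\tau)=\frac{\mathbb F_1(\lambda\ge\tau)}{\tau\,\mathbb F_0(\lambda\ge\tau)},\qquad O_0(\tau)=\frac{\tau\,\mathbb F_0(\lambda\le\tau)}{\mathbb F_1(\lambda\le\tau)} .$$
Put $h_i=\inf_\tau O_i(\tau)$, $H_1=\limsup_{\tau\to\infty}O_1(\tau)$ and $H_0=\limsup_{\tau\to0}O_0(\tau)$. Define
$$\underline\delta=1-(h_0h_1)^{-1/2},\qquad \overline\delta=1-(H_0H_1)^{-1/2}.$$

The ratio $O_1(\tau)$ is the $\mathbb F_0$-mean of $\lambda/\tau$ on the event $\{\lambda\ge\tau\}$, and $O_0$ is its mirror image. Hence $1\le h_i\le H_i\le\infty$ and $h_i<\infty$.

We call the signal structure **log-concave** if $\log\lambda$ has a log-concave density under $\mathbb F_0$. It then has one under $\mathbb F_1$ too.

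**Lemma 1.** For a log-concave signal structure, $O_1$ is nonincreasing and $O_0$ is nondecreasing. In particular $\underline\delta=\overline\delta$.

*Proof.* The function $Q(t)=\mathbb F_0(\log\lambda\ge t)$ is log-concave, so $Q(t+u)/Q(t)$ is nonincreasing in $t$ for each $u\ge0$. Now use
$$O_1(e^t)=1+\int_0^\infty e^u\,\frac{Q(t+u)}{Q(t)}\,du. \tag{2.1}$$
The argument for $O_0$ is symmetric. ∎

In the log-concave case we call the common value the **critical discount factor** $\delta^*$.

**Example 1 (Gaussian signals).** Let $\mathbb F_0$ and $\mathbb F_1$ be normal with equal variances and different means. Then $Q(t+u)/Q(t)$ decreases to $0$ as $t\to\infty$ for every $u>0$. By (2.1) and symmetry, $h_0=h_1=1$, so $\delta^*=0$.

**Example 2 (Beta beliefs).** Let $a>0$, and let $\mathbb F_1$ and $\mathbb F_0$ have densities on $(0,1)$ proportional to $s^a(1-s)^{a-1}$ and $s^{a-1}(1-s)^a$. Under $\mathbb F_0$, the density of $\log\lambda$ is proportional to $e^{at}(1+e^t)^{-2a-1}$, which is log-concave. Equation (2.1) gives $h_0=h_1=1+1/a$, so $\delta^*=1/(1+a)$. Uniformly distributed private beliefs correspond to $a=1$.

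**Theorem 1.** Assume that the signal structure is log-concave, with Unbounded Likelihood Ratios.

(i) If $\delta\le\delta^*$, every monotone equilibrium on every network with expanding observations learns. If $\delta\le\delta^*/2$, every equilibrium on every such network learns.

(ii) If $\delta>\delta^*$, there is a network with expanding observations and $\sup_n|D_n|<\infty$ that has a monotone equilibrium, and on which no equilibrium learns.

(iii) If $\delta^*=0$, as for Gaussian signals, then for every $\delta\in(0,1)$ no equilibrium learns on the network
$$D_2=\{1\},\quad D_3=\{1,2\},\quad D_{2t}=\{2t-2\},\quad D_{2t+1}=\{2t-2,\,2t\}\quad(t\ge2). \tag{2.2}$$

Part (i) follows from Theorem 2. Parts (ii) and (iii) follow from Theorem 3 and Proposition 1.

## 3 Characterization of best responses

Fix a profile, an agent $n$ and a view $v$ of positive probability, and put $p_\theta=\mathbb P^\theta(v)$. Let $L^\theta(y)$ be the expectation of $\sum_{k\ge n}\delta^{k-n}\mathbf 1\{x_k\ne\theta\}$, given $\theta$ and $v$, when agent $n$ chooses $y$. Her **weights** at $v$ are
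$$w^\theta=L^\theta(1-\theta)-L^\theta(\theta),\qquad \theta\in\{0,1\}.$$
Thus $w^\theta$ is the total cost of her making a mistake in state $\theta$. An agent whom nobody observes has both weights equal to $1$.

**Lemma 2.**

(i) A strategy is a best response if and only if, at each view of positive probability and for almost every signal, it chooses $1$ when $p_1w^1\lambda>p_0w^0$ and $0$ when $p_1w^1\lambda<p_0w^0$.

(ii) In every profile, $\frac{1-2\delta}{1-\delta}\le w^\theta\le\frac1{1-\delta}$. In a monotone profile, $w^\theta\ge1$.

(iii) If the agent chooses $0$ with positive probability at $v$, then
$$(1-\delta)w^1\le1-\delta(1-\delta)\,\mathbb P^1(x_{n+1}=1\mid v,\,x_n=0).$$

*Proof.* Given $\theta$, the signal $s_n$ is independent of earlier decisions and affects later ones only through $x_n$. The gain from choosing $1$ instead of $0$ is therefore a positive multiple of $p_1w^1\lambda-p_0w^0$. This proves (i).

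The agent's own decision contributes $1$ to $w^\theta$. Later decisions contribute at most $\delta/(1-\delta)$ in absolute value. For a monotone profile, realize each decision as $\mathbf 1\{U_k<\sigma_k(v,s_k)\}$ with independent uniform variables $U_k$. Raising $x_n$ then cannot lower a later decision, so the later contributions are nonnegative. This proves (ii).

For (iii), use $L^1(1)\ge0$ and bound every term of $L^1(0)$, except that of agent $n+1$, by its largest possible value. ∎

When both weights are positive, a best response is a **threshold rule**. It chooses $1$ if $\lambda>\tau$ and $0$ if $\lambda<\tau$, where
$$\tau=\frac{p_0w^0}{p_1w^1}. \tag{3.1}$$
We write $\pi_\theta$ for the probability that a given rule chooses $1$ in state $\theta$.

**Lemma 3.** Consider a rule with threshold $\tau\in(0,\infty)$.

(i) For every $C\ge1$ there is $c(C)>0$ such that $\pi_0$, $\pi_1-\pi_0$ and $1-\pi_1$ are all at least $c(C)$ whenever $\tau\in[1/C,C]$.

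(ii) We have
$$h_1\le\frac{\pi_1}{\tau\pi_0}\le\sup_{\tau'\ge\tau}O_1(\tau'),\qquad h_0\le\frac{\tau(1-\pi_0)}{1-\pi_1}\le\sup_{\tau'\le\tau}O_0(\tau').$$

*Proof.* (i) We have $\pi_0\ge\mathbb F_0(\lambda>C)$ and $1-\pi_1\ge\mathbb F_1(\lambda<1/C)$. The difference $\pi_1-\pi_0$ is at least $\int_{\lambda>C}(\lambda-1)\,d\mathbb F_0$ if $\tau\ge1$, and at least $\int_{\lambda<1/C}(1-\lambda)\,d\mathbb F_0$ if $\tau\le1$. All four bounds are positive.

(ii) The ratio $\pi_1/\pi_0$ is the $\mathbb F_0$-mean of $\lambda$ over $\{\lambda>\tau\}$ together with part of $\{\lambda=\tau\}$. It therefore lies between $\tau O_1(\tau)$ and $\lim_{\tau'\downarrow\tau}\tau'O_1(\tau')$. The second statement is symmetric. ∎

The next lemma is the usual improvement principle [1, 3]. For $e>0$ let
$$\psi(e)=\frac e4\min\{\mathbb F_1(\lambda>4/e),\ \mathbb F_0(\lambda<e/4)\},$$
and let $\psi(0)=0$. This function is nondecreasing, and positive for $e>0$.

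**Lemma 4.** An agent $n$ who sees $x_j$ has a rule under which $e_n\le e_j-\psi(e_j)$.

*Proof.* We may assume $e_j>0$ and, by symmetry, $\alpha_j\ge e_j/2$. Let her copy $x_j$, except that she chooses $1$ on $A=\{\lambda>4/e_j\}$. Then $e_j-e_n\ge\alpha_j\mathbb F_1(A)-\mathbb F_0(A)\ge(e_j/4)\,\mathbb F_1(A)$. ∎

Call a profile **efficient** if it minimizes $\Phi=\sum_n\delta^ne_n$.

**Lemma 5.** On every network a pure efficient profile exists, and every efficient profile is an equilibrium. More generally, suppose that pure decisions are prescribed on a fixed measurable set of signals. Then some pure profile obeys the prescription and satisfies the condition of Lemma 2(i) outside that set.

*Proof.* The allowed functions $\sigma_n(v,\cdot)$ form a weak\*-compact subset of $L^\infty(\mathbb F_0)$. Each $e_n$ is a polynomial in finitely many of the integrals $\int\sigma_k(v,s)\,d\mathbb F_\theta$, which are weak\*-continuous. Hence $\Phi$ is continuous on a compact product space and has a minimizer.

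Agent $n$ cannot affect earlier decisions, so maximizing her payoff is the same as minimizing $\Phi$ over her own strategy. As in Lemma 2(i), this is a pointwise problem, and it has a pure solution. Replace the strategies by pure ones, one agent at a time. Each step preserves the minimum, and by continuity so does the limit. ∎

## 4 Learning below the critical discount factor

This section proves the positive half of Theorem 1, without assuming log-concavity.

**Theorem 2.** Consider any signal structure with Unbounded Likelihood Ratios and any network with expanding observations. If $\delta\le\underline\delta$, every monotone equilibrium learns. If $\delta\le\underline\delta/2$, every equilibrium learns.

Fix such an equilibrium. Put $\kappa=1/(1-\delta)$ in the first case and $\kappa=1/(1-2\delta)$ in the second. In both cases $\kappa^2\le h_0h_1$. By Lemma 2(ii), all weights are positive and
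$$\frac{w^\theta}{w^{1-\theta}}\le\kappa(1-\delta)w^\theta\le\kappa. \tag{4.1}$$
Choose $\omega$ with $\kappa/h_1\le\omega\le h_0/\kappa$, and define the **risk** $r_n=\omega\alpha_n+\beta_n$. Agents do not try to minimize this quantity. We show that it nevertheless falls along every link.

The first lemma says that no likely event can keep an agent from being right.

**Lemma 6.** Let $E$ be determined by $x_1,\dots,x_{k-1}$, with $\mathbb P^1(E)\ge u>0$. Then
$$\mathbb P^1(E,\ x_k=1)\ge\frac u2\,\mathbb F_1(\lambda>2\kappa/u).$$

*Proof.* The views of agent $k$ with odds below $u/2$ have total $\mathbb P^1$-probability at most $u/2$. At every other view her threshold is at most $2\kappa/u$, by (3.1) and (4.1). Given the state, her signal is independent of $E$ and of her view. ∎

**Lemma 7.** If $j\in D_n$, then $r_n\le r_j$. Moreover, for each $a>0$ there is $\gamma(a)>0$, independent of $j$ and $n$, such that $r_n\le r_j-\gamma(a)$ whenever $\max\{\alpha_j,\beta_j\}\ge a$.

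*Proof.* We have $r_j-r_n=\sum_vG(v)$, where the sum runs over the views of agent $n$ and
$$G(v)=\begin{cases}\omega p_1\pi_1-p_0\pi_0,&\text{if }x_j=0\text{ in }v,\\ p_0(1-\pi_0)-\omega p_1(1-\pi_1),&\text{if }x_j=1\text{ in }v.\end{cases}$$
Consider a view with $x_j=0$. By (3.1), $p_0=\tau p_1w^1/w^0$. Using (4.1) and $\kappa\le\omega h_1$, we obtain
$$G(v)\ge\omega p_1\pi_1\Big[1-(1-\delta)w^1\cdot\frac{h_1\tau\pi_0}{\pi_1}\Big]. \tag{4.2}$$
Both factors in the subtracted product are at most $1$, by Lemmas 2(ii) and 3(ii). So $G(v)\ge0$. Views with $x_j=1$ are treated in the same way, using $\omega\kappa\le h_0$. Hence $r_n\le r_j$.

Now suppose $\alpha_j\ge a$; the case $\beta_j\ge a$ is symmetric. Let $V$ be the set of views with $x_j=0$ and odds at least $a/2$. Then $\mathbb P^1(V)\ge a/2$, and on $V$ we have $\pi_1\ge b$, where $b=\mathbb F_1(\lambda>2\kappa/a)>0$. Let $V'\subseteq V$ consist of the views with $\tau\le1/(2h_1)$.

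(i) Suppose $\mathbb P^1(V')\ge a/4$. Since $\pi_0\le\pi_1$, the bracket in (4.2) is at least $1/2$ on $V'$. Thus $r_j-r_n\ge\omega ab/8$.

(ii) Otherwise $\mathbb P^1(V\setminus V')\ge a/4$. Let $E$ be the event that the view lies in $V\setminus V'$ and $x_n=0$. Then
$$\mathbb P^1(E)\ge\frac a4\,\mathbb F_1\big(\lambda<1/(2h_1)\big)>0.$$
By Lemma 2(iii), the bracket in (4.2) is at least $\delta(1-\delta)\,\mathbb P^1(x_{n+1}=1\mid v,\,x_n=0)$. Summing over $V\setminus V'$ gives
$$r_j-r_n\ge\omega b\,\delta(1-\delta)\,\mathbb P^1(E,\ x_{n+1}=1).$$
Lemma 6 bounds the last probability below by a positive constant that does not depend on $j$ or $n$. ∎

*Proof of Theorem 2.* Suppose that $r=\limsup_n r_n>0$, and put $a=r/(2+2\omega)$. If $r_j\ge r/2$, then $\max\{\alpha_j,\beta_j\}\ge a$. Lemma 7 with $j=\max D_n$ therefore gives
$$r_n\le\max\{r/2,\ r_j-\gamma(a)\}.$$
Since $j\to\infty$ as $n\to\infty$, it follows that $r\le\max\{r/2,\ r-\gamma(a)\}$, a contradiction. ∎

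## 5 No learning above the critical discount factor

### 5.1 Leaders and followers

For integers $R\ge1$ and $J\ge0$, define the network $\mathcal N(R,J)$ as follows.

(i) The first $3J$ agents observe nobody. The first $J$ form **panel A** and the next $J$ form **panel B**. The remaining $J$ are observed by nobody and serve only as a delay.

(ii) The next agent is **leader** $0$. She observes panel A.

(iii) For $t=1,2,\dots$ in turn, the next agent is **leader** $t$, who observes only leader $t-1$. After her come $R$ **followers**, each of whom observes leader $t-1$, leader $t$ and panel B.

Nobody observes a follower. The network has expanding observations and $|D_n|\le J+2$. The network (2.2) is $\mathcal N(1,0)$.

In this section $y_t$ is the decision of leader $t$, and $\alpha_t,\beta_t,e_t$ refer to that decision. Given the state, the leaders' decisions are independent of panel B. We put $T=\delta^{R+1}/(1-\delta)$.

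**Theorem 3.** Consider any signal structure with Unbounded Likelihood Ratios.

(i) If $\delta>\overline\delta$, then for all sufficiently large $R$ and $J$, no equilibrium on $\mathcal N(R,J)$ learns.

(ii) If $\overline\delta=0$, then for every $\delta\in(0,1)$, no equilibrium on $\mathcal N(1,0)$ learns.

### 5.2 Proof

Panel B allows followers to settle a disagreement between two leaders almost perfectly.

**Lemma 8.** There are numbers $\varepsilon_J\to0$ with the following property. Suppose that all panel members use thresholds in $[(1-\delta)/3,\ 3/(1-\delta)]$ and that followers use best responses. Then:

(i) each panel's decisions admit a test of the state with error at most $\varepsilon_J$ in each state;

(ii) given a value of $(y_{t-1},y_t)$ with odds in $[1/C,C]$, a follower of leader $t$ errs with probability at most $(1+C)\varepsilon_J$ in each state.

For large $J$, these hypotheses hold in every equilibrium.

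*Proof.* Panel decisions are independent given the state. By Lemma 3(i), each has $\pi_1-\pi_0$ bounded below by a constant. Hoeffding's inequality, applied to their sum, gives (i).

Suppose the pair has odds $\xi$, and let $u_\theta$ be the follower's conditional error in state $\theta$. She minimizes $u_0+\xi u_1$ and could use the test in (i). So $u_0+\xi u_1\le(1+\xi)\varepsilon_J$, which gives (ii).

A panel member affects none of the next $J$ agents, so her weights are within $\delta^J/(1-\delta)$ of $1$. For large $J$, her equilibrium threshold therefore lies in $[1/3,3]$. ∎

We next compute the weights of a leader in an equilibrium that learns. The lemma is stated for the view $y_{t-1}=0$. Its mirror image holds for $y_{t-1}=1$.

**Lemma 9.** Suppose that $H_0,H_1<\infty$ and that an equilibrium on $\mathcal N(R,J)$ learns. Let $q^\theta_{t,i}$ be the probability, in state $\theta$, that the $i$-th follower of leader $t$ chooses $1$ after seeing the pair $(0,1)$. As $t\to\infty$, the weights of leader $t$ at the view $0$ satisfy
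$$w^\theta=1+T+\sum_{i=1}^R\delta^iq^\theta_{t,i}+o(1). \tag{5.1}$$
For large $t$, the event $(y_{t-1},y_t)=(0,1)$ has positive probability, and its odds $\xi_t$ satisfy
$$\frac{w^0}{w^1}\le\xi_t\le\big(H_1+o(1)\big)\frac{w^0}{w^1}. \tag{5.2}$$
In particular, eventually $\xi_t\in[1/C,C]$, where $C=4\max\{H_0,H_1\}/(1-\delta)$.

*Proof.* Fix $y\in\{0,1\}$. In state $y$, leaders $t-1$ and $t$ both choose $y$ with probability tending to one. So the $\mathbb F_y$-probability that leader $t$ departs from the view $y$ tends to zero. By absolute continuity, so does its $\mathbb F_{1-y}$-probability.

The same argument applies to a follower who sees the pair $(y,y)$. Her remaining information consists of her signal and panel B. Its laws in the two states are mutually absolutely continuous and do not depend on $t$. Hence she chooses $y$ with probability tending to one in both states.

Now let leader $t$ see $0$. If she chooses $0$, her followers choose $0$ with probability tending to one. Follower $i$ thus contributes $\delta^iq^\theta_{t,i}+o(1)$ to $w^\theta$. From leader $t+1$ on, every agent at a fixed distance repeats $y_t$ with probability tending to one, for both values of $y_t$ and in both states. By dominated convergence, these agents contribute $T+o(1)$. This proves (5.1).

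Eventually, then, both weights lie in $[1/2,\ 1/(1-\delta)]$. The view $0$ has odds $p_1/p_0=\alpha_{t-1}/(1-\beta_{t-1})$, which are positive for large $t$ and tend to zero. So the threshold (3.1) is finite and tends to infinity, and the leader dissents with positive probability. Finally,
$$\xi_t=\frac{p_1\pi_1}{p_0\pi_0}=\frac{w^0}{w^1}\cdot\frac{\pi_1}{\tau\pi_0},$$
and Lemma 3(ii) gives (5.2). ∎

*Proof of Theorem 3.* In both parts $H_0$ and $H_1$ are finite. Suppose that an equilibrium learns. We first find $\kappa$ with $\kappa^2>H_0H_1$ such that, for all late leaders,
$$w^1/w^0\ge\kappa\ \text{ at the view }0,\qquad w^0/w^1\ge\kappa\ \text{ at the view }1. \tag{5.3}$$
By symmetry it suffices to treat the view $0$.

In part (i), choose $\kappa$ with $\sqrt{H_0H_1}<\kappa<1/(1-\delta)$. The constant $C$ of Lemma 9 does not depend on $R$, $J$ or the equilibrium. Put $\varepsilon=(1+C)\varepsilon_J$. By Lemma 8, eventually $q^1_{t,i}\ge1-\varepsilon$ and $q^0_{t,i}\le\varepsilon$. With $W=\delta+\dots+\delta^R$, equation (5.1) gives
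$$\liminf_{t\to\infty}\frac{w^1}{w^0}\ge\frac{1+T+W(1-\varepsilon)}{1+T+W\varepsilon}.$$
The right side tends to $1/(1-\delta)$ as $R,J\to\infty$. It therefore exceeds $\kappa$ for all large $R$ and $J$.

In part (ii), the single follower uses the threshold $1/\xi_t\in[1/C,C]$. Lemma 3(i) gives $q^1_{t,1}-q^0_{t,1}\ge c(C)$. By (5.1),
$$\liminf_{t\to\infty}\frac{w^1}{w^0}\ge1+\delta(1-\delta)\,c(C)>1.$$
Since $H_0H_1=1$, any $\kappa$ strictly between $1$ and this bound will do.

Now choose $\omega$ with $H_0/\kappa<\omega<\kappa/H_1$. Write $\mathbb P^\theta(a,b)$ for $\mathbb P^\theta(y_{t-1}=a,\ y_t=b)$. By (5.2), its mirror image and (5.3), for all large $t$,
$$\omega\,\mathbb P^1(0,1)\le\mathbb P^0(0,1),\qquad \mathbb P^0(1,0)\le\omega\,\mathbb P^1(1,0).$$
The risk $r_t=\omega\alpha_t+\beta_t$ therefore satisfies
$$r_t-r_{t-1}=\big[\mathbb P^0(0,1)-\omega\,\mathbb P^1(0,1)\big]+\big[\omega\,\mathbb P^1(1,0)-\mathbb P^0(1,0)\big]\ge0.$$
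For large $t$ we also have $r_t>0$, because $\mathbb P^0(y_t=0)>0$ implies $\alpha_t>0$. A sequence that is eventually positive and nondecreasing cannot tend to zero. This contradicts learning. ∎

### 5.3 Existence of a monotone equilibrium

For $\delta^*$ to be the exact threshold for monotone equilibria, the network above must have one.

**Proposition 1.** Let the signal structure be log-concave and let $\delta\in(0,1)$. For all sufficiently large $R$ and $J$, the network $\mathcal N(R,J)$ has a monotone equilibrium.

*Proof.* Put $\kappa=1/(1-\delta)$. Assign numbers $\hat w^0,\hat w^1\in[1,\kappa]$ to every agent and view. Let the agents, in order, use the thresholds (3.1) with $\hat w$ in place of $w$. All thresholds are positive and finite, so all views have positive probability.

Since $\lambda$ has no atoms, the true weights of this profile depend continuously on $\hat w$ in the product topology. Replace each true weight by the nearest point of $[1,\kappa]$. By the Schauder–Tychonoff theorem, the resulting map has a fixed point.

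It suffices to show that the profile at the fixed point is monotone. Its true weights then lie in $[1,\kappa]$ by Lemma 2(ii), so they equal $\hat w$, and the profile is an equilibrium. At the fixed point followers have $\hat w=1$, so Lemma 8 applies. Fix
$$\varepsilon=\frac1{2\kappa\max\{O_0(1),O_1(1)\}}.$$

*Step 1: for large $R$ and $J$, every leader has $e_t\le\varepsilon$.* The weights of leader $0$ do not depend on her view, because no later agent sees panel A. She therefore minimizes $\hat w^1\alpha_0+\hat w^0\beta_0$, so $e_0\le2\kappa\varepsilon_J\le\varepsilon$ for large $J$.

Choose $\eta>0$ with $2\kappa\eta\le\min\{\varepsilon/2,\ \psi(\varepsilon/2)\}$, and suppose $e_{t-1}\le\varepsilon$. The view $0$ contributes $p_1(1-\pi_1)+p_0\pi_0$ to $e_t$. We claim that this exceeds the contribution of the rule of Lemma 4 by at most $\kappa\eta$.

If $p_1\le\eta$, the whole contribution is at most $\kappa\eta$, since $p_0\pi_0\le\kappa p_1\pi_1$.

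If $p_1>\eta$, the view has odds in $[\eta,1]$, and the threshold lies in $[1/\kappa,\ \kappa/\eta]$. By Lemma 3(i), the pairs $(0,0)$ and $(0,1)$ then have odds in $[1/C',C']$, for some $C'$ that does not depend on $t$, $R$ or $J$. Lemma 8 gives
$$|w^\theta-1|\le\kappa(1+C')\varepsilon_J+T\le\eta$$
for large $R$ and $J$. The leader thus minimizes a weighted error with weights in $[1,1+\eta]$, and the claim follows.

The view $1$ is symmetric. Hence $e_t\le e_{t-1}-\psi(e_{t-1})+2\kappa\eta$. This is at most $\varepsilon$, whether $e_{t-1}\le\varepsilon/2$ or $e_{t-1}>\varepsilon/2$.

*Step 2: the profile is monotone.* The odds of a panel's decisions increase in each coordinate, so the rule of leader $0$ is monotone. By Step 1, a leader's decision $0$ has odds at most $2\varepsilon$, and her decision $1$ has odds at least $1/(2\varepsilon)$. The next leader's threshold is therefore greater than $1$ at the view $0$ and less than $1$ at the view $1$. Her rule is monotone.

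The pair $(0,0)$ has odds at most $2\varepsilon$, and the pair $(1,1)$ has odds at least $1/(2\varepsilon)$. By Lemmas 1 and 3(ii), the pair $(0,1)$ has odds in $[1/\kappa,\ \kappa O_1(1)]$ and the pair $(1,0)$ has odds in $[1/(\kappa O_0(1)),\ \kappa]$. Both intervals lie in $[2\varepsilon,\ 1/(2\varepsilon)]$. The odds of a follower's view are thus nondecreasing in every coordinate, and so is her rule. ∎

### 5.4 Discussion and conclusions

The failure in Theorem 3 cannot be blamed on a poor choice of equilibrium. By Lemma 5, it includes the efficient profile. With Gaussian signals on the network (2.2), a planner with any discount factor in $(0,1)$ chooses not to learn, although myopic agents on that network do learn [1].

## 6 Observing the immediate predecessor

The followers of Section 5 are dead ends: nobody inherits their corrections. We now consider networks with $n-1\in D_n$ for all $n\ge2$. These include the model of [6] for every $K$.

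### 6.1 Construction of a monotone non-learning equilibrium

**Theorem 4.** For every $\delta\in(0,1)$ there is a symmetric signal structure, with atomless and Unbounded Likelihood Ratios, for which the tandem has a pure monotone equilibrium with $\inf_n\mathbb P(x_n\ne\theta)>0$.

On the tandem, an agent's weights do not depend on her view. They satisfy
$$w_n^\theta=1+\delta\,c^\theta_{n+1}w^\theta_{n+1},\qquad c_n^\theta=\int\big[\sigma_n(1,s)-\sigma_n(0,s)\big]\,d\mathbb F_\theta. \tag{6.1}$$

We begin with an auxiliary model with bounded signals, to which Lemma 2(i) still applies. Each signal is a bit that equals $\theta$ with probability $2/3$, so $\lambda\in\{1/2,2\}$. The **alternating profile** is
$$x_1=s_1,\qquad x_n=\max\{x_{n-1},s_n\}\ \ (n\text{ even}),\qquad x_n=\min\{x_{n-1},s_n\}\ \ (n\ge3\text{ odd}).$$

**Lemma 10.** In the alternating profile, $\alpha_n$ and $\beta_n$ are bounded away from $0$ and $1$. The ratio $p_1w^1\lambda/(p_0w^0)$ is greater than $1$ whenever the profile chooses $1$ and less than $1$ whenever it chooses $0$. It is bounded away from $1$ uniformly in $n$.

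*Proof.* For odd $n\ge3$ we have $(c_n^1,c_n^0)=(2/3,1/3)$, and for even $n$ the two values are exchanged. By (6.1), the ratio $w^1/w^0$ equals
$$\rho=\frac{3+2\delta}{3+\delta}\in(1,2)$$
for even agents and $1/\rho$ for odd agents.

By induction, for odd $n$ there is $z\in[1,9/7]$ such that $\mathbb P^1(x_n=0)=z/3$ and $\mathbb P^0(x_n=0)=2z/3$. Indeed, $z=1$ for $n=1$. The two probabilities for agent $n+1$ are $z/9$ and $4z/9$. Those for agent $n+2$ have the original form, with $z$ replaced by $1+2z/9$. This proves the first assertion.

An odd agent's decision $0$ has odds $1/2$, and her decision $1$ has odds $(3-z)/(3-2z)\ge2$. An even agent's decision $0$ has odds $1/4$, and her decision $1$ has odds $(9-z)/(9-4z)\in[8/5,2]$. The ratio in the lemma is therefore as follows.

| $(x_{n-1},s_n)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $n$ even | $\rho/4$ | $\rho$ | $\ge\rho$ | $\ge4\rho$ |
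| $n\ge3$ odd | $1/(8\rho)$ | $1/(2\rho)$ | $\le1/\rho$ | $\ge16/(5\rho)$ |

For agent $1$ it is $1/(2\rho)$ when $s_1=0$ and $2/\rho$ when $s_1=1$. Every value lies strictly on the required side of $1$. ∎

*Proof of Theorem 4.* Let $\mu$ be a probability measure on $(0,1)$, symmetric about $1/2$, with a positive density. Define $d\mathbb F_1=2s\,d\mu$ and $d\mathbb F_0=2(1-s)\,d\mu$. Then $\lambda=s/(1-s)$ is atomless and unbounded.

Given $\varepsilon>0$, concentrate $\mu$ near $1/3$ and $2/3$ so that there are disjoint intervals $S_0,S_1$ with the following properties:

- $|\lambda-1/2|\le\varepsilon$ on $S_0$ and $|\lambda-2|\le\varepsilon$ on $S_1$;
- $\mathbb F_\theta(S_\theta)\ge2/3-\varepsilon$ and $\mathbb F_\theta(S_{1-\theta})\ge1/3-\varepsilon$ for both $\theta$.

Prescribe that an agent with a signal in $S_i$ acts as in the alternating profile with the bit $i$. Lemma 5 gives a pure profile that obeys this prescription and is optimal at the other signals.

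Each transition probability of this profile is within $2\varepsilon$ of its value in the auxiliary model, where $0\le c_n^\theta\le2/3$. By induction, $\alpha_n$ and $\beta_n$ are within $6\varepsilon$ of their auxiliary values. By (6.1), the weights are within $4\varepsilon/(1-\delta)^2$ of theirs. These bounds are uniform in $n$.

For small $\varepsilon$, Lemma 10 now shows that the prescribed decisions are optimal as well. The profile is therefore an equilibrium, and its errors are bounded away from zero.

Its weights are positive and independent of the view, and each decision $1$ has higher odds than the decision $0$. After a change on null sets, each agent thus uses a lower threshold at the view $1$ than at the view $0$. The equilibrium is monotone, also in the sense of [6, Definition 9]. ∎

### 6.2 Efficient equilibria learn

**Theorem 5.** Consider any signal structure with Unbounded Likelihood Ratios and any $\delta\in(0,1)$. If $n-1\in D_n$ for all $n\ge2$, then every efficient profile learns. In particular, a pure equilibrium that learns exists.

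*Proof.* Fix an efficient profile and put $V_n=(1-\delta)\sum_{k\ge n}\delta^{k-n}e_k$.

Keep the first $n$ strategies. Let agent $n+1$ apply the rule of Lemma 4 to $x_n$, and let every later agent copy her immediate predecessor. This change cannot lower $\Phi$, so $V_{n+1}\le e_n-\psi(e_n)$. Hence
$$V_n-V_{n+1}=(1-\delta)(e_n-V_{n+1})\ge(1-\delta)\,\psi(e_n).$$
Since $V_n\ge0$, the series $\sum_n\psi(e_n)$ converges, and so $e_n\to0$. Existence follows from Lemma 5. ∎

### 6.3 Discussion and conclusions

In Theorem 4, each agent leans toward one decision because her successor leans toward the other. Nobody announces the opposite of her evidence, and arbitrarily little altruism sustains the cycle. The tails of $\mu$ can be as heavy as we like. So the infimum in the definition of $\underline\delta$ cannot be replaced by a limit in the tails, even for the tandem.

Theorem 5 extends the learning equilibrium of [6] from symmetric signals and $K=1$ to all unbounded signals and all $K$.

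## 7 Conclusions

### 7.1 Summary

For myopic agents, it is enough that arbitrarily strong signals exist. For forward looking agents, it also matters how far such signals typically exceed the threshold for dissent. The table collects our results. In every row, likelihood ratios are unbounded and observations are expanding.

| Signals | Network | Discount factor | Conclusion |
|---|---|---|---|
| log-concave | every | $\delta\le\delta^*/2$ | all equilibria learn |
| log-concave | every | $\delta\le\delta^*$ | all monotone equilibria learn |
| log-concave | $\mathcal N(R,J)$, $R$ and $J$ large | $\delta>\delta^*$ | no equilibrium learns |
| Gaussian | (2.2) | every $\delta\in(0,1)$ | no equilibrium learns |
| near binary, chosen for $\delta$ | tandem | every $\delta\in(0,1)$ | some monotone equilibrium fails |
| every | $n-1\in D_n$ | every $\delta\in(0,1)$ | some equilibrium learns |

### 7.2 Research directions and open problems

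Three questions remain open.

First, the threshold $\delta^*$ is exact for monotone equilibria, but we have not shown that these exist on every network. For unrestricted equilibria, we locate the threshold only between $\delta^*/2$ and $\delta^*$.

Second, our counterexample on the tandem uses signals that are not log-concave. For log-concave signals, Theorem 1 confirms the conjecture of [6] when $\delta\le\delta^*$. We do not know whether it holds above $\delta^*$.

Third, Theorem 3 shows that the error does not tend to zero but does not determine its long-run size, which may be small when $\delta$ is small.

## References

[1] D. Acemoglu, M. A. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies* 78, 2011.

[2] I. Arieli, Y. Babichenko, S. Müller, F. Pourbabaee and O. Tamuz. The hazards and benefits of condescension in social learning. *Theoretical Economics* 20, 2025.

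[3] A. Banerjee and D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior* 46, 2004.

[4] X. Chen. Comment on "Bayesian Learning in Social Networks": social learning with bounded beliefs. arXiv:2612.33492, 2026.

[5] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 1969.

[6] K. Drakopoulos. *Observational Learning with Finite Memory*. Master's thesis, MIT, 2011.

[7] K. Drakopoulos, A. Ozdaglar and J. N. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory* 59, 2013.

[8] M. Frick, R. Iijima and Y. Ishii. Belief convergence under misspecified learning: a martingale approach. *Review of Economic Studies* 90, 2023.

[9] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.

[10] I. Lobel and E. Sadler. Preferences, homophily, and social learning. *Operations Research* 64, 2016.

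[11] J. D. Papastavrou and M. Athans. Distributed detection by a large team of sensors in tandem. *IEEE Transactions on Aerospace and Electronic Systems* 28, 1992.

[12] D. Rosenberg and N. Vieille. On the efficiency of social learning. *Econometrica* 87, 2019.

[13] D. Seo, R. K. Raman, J. B. Rhim, V. K. Goyal and L. R. Varshney. Beliefs in decision-making cascades. *IEEE Transactions on Signal Processing* 67, 2019.

[14] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica* 68, 2000.

[15] L. Smith, P. N. Sørensen and J. Tian. Informational herding, optimal experimentation, and contrarianism. *Review of Economic Studies* 88, 2021.

[16] J. N. Tsitsiklis. Decentralized detection. *Advances in Statistical Signal Processing* 2, 1993.

[17] T. Sugano. Social learning on deterministic networks. arXiv:2612.21919, 2026.
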